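\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\Plo}{P_{\mathrm{LO}}^{n}}
\newcommand{\Pwo}{P_{\mathrm{WO}}^{n}}
\newcommand{\Pio}{P_{\mathrm{IO}}^{n}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal Growth Rates of Extended Formulations\\ for Linear, Weak and Interval Order Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random preference model predicts that binary choice probabilities lie in a polytope whose vertices are the permissible preferences. For linear orders, weak orders and interval orders on $n$ alternatives, Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter described these polytopes through network flows, using $n2^{n-1}$, $3^n-2^n$ and $2n3^{n-1}$ inequalities. They also showed that every extended formulation needs at least $(3/2)^{\lfloor n/2\rfloor}$ inequalities, about $1.22^n$. We close the three exponential gaps. The linear order polytope needs $2^{n-O(\sqrt{n\log n})}$ inequalities, while the weak order and interval order polytopes need $3^{n-O(\log^2 n)}$. The exact growth rates are therefore $2$, $3$ and $3$, and network flows attain each of them. In particular, admitting indifference makes the model exponentially more expensive to describe. The proofs combine new faces of the order polytopes with an estimate for random linear forms over the triangular lattice.
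\end{abstract}

\section{Introduction}

A person who is repeatedly offered the same pair of options does not always make the same choice. Random preference models explain this variability by letting the person draw a preference relation from an unknown probability distribution. The model only prescribes the type of the relation, for instance a ranking without ties, a ranking with ties, or a comparison of utility intervals. The choice probabilities compatible with such a model form a polytope. Empirical tests, such as those of \citet{RDD} for linear orders and \citet{RD} for weak orders, rely on describing this polytope by linear constraints.

\citet{DDFGR} obtained such descriptions for any number $n$ of alternatives by adding variables, that is, by means of extended formulations. Their variables are flows in a network, and for linear, weak and interval orders the number of inequalities grows like $2^n$, $3^n$ and $3^n$, up to a linear factor. They also proved that some exponential growth is unavoidable. Indeed, \citet{Mak} found the correlation polytope of order $\lfloor n/2\rfloor$ as a face of the linear order polytope, so the bound of \citet{KW}, which sharpens that of \citet{FMPTW}, yields $(3/2)^{\lfloor n/2\rfloor}$ for all three models.

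These bounds leave room for formulations exponentially smaller than the flow formulations. They do not even tell whether weak orders are harder to describe than linear orders. Better estimates for Maksimenko's face cannot settle either point, because that face has only $2^{\lfloor n/2\rfloor}$ vertices. Later work has studied the geometry of the flow polytopes \citep{DS} and the use of flows in testing random utility models \citep{CSZ}. There are also new lower bounds for many other polytopes, with the right order of magnitude in the exponent \citep{PP}. We know of no published improvement of the growth rates for the three order polytopes.

Here we determine these rates. Table~\ref{tab} summarizes the results. Logarithms are to base $2$ throughout.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
model & earlier lower bound & new lower bound & flow formulation\\ \hline
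linear orders & $(3/2)^{\lfloor n/2\rfloor}$ & $2^{\,n-O(\sqrt{n\log n})}$ & $n\,2^{n-1}$\\
weak orders & $(3/2)^{\lfloor n/2\rfloor}$ & $3^{\,n-O(\log^2 n)}$ & $3^n-2^n$\\
interval orders & $(3/2)^{\lfloor n/2\rfloor}$ & $3^{\,n-O(\log^2 n)}$ & $2n\,3^{n-1}$
\end{tabular}
\caption{Numbers of inequalities in extended formulations. The lower bounds apply to all linear extended formulations.}
\label{tab}
\end{table}

Several ingredients come from earlier work. We use the covering argument of \citet{Yan}, and our valid inequalities are squares of affine forms, as in \citet{FMPTW}. Products of binary variables were first encoded in a face of the linear order polytope by \citet{Mak}, at the cost of two alternatives per variable; our face uses $1+o(1)$. Representing three classes by cube roots of unity is familiar from \citet{GW}. Finally, our probabilistic estimate removes one coordinate at a time, in the spirit of \citet{FR} and \citet{KW}. It controls the loss at each step by polynomial interpolation and a second moment argument.

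Section~\ref{sec:polytopes} recalls the models. Section~\ref{sec:labelings} presents a general lower bound and explains informally how it applies to each model, and Section~\ref{sec:faces} gives the constructions. Section~\ref{sec:gaps} proves the estimate on which the general bound rests. The last two sections draw the consequences.

\section{Order Polytopes and their Flow Formulations}\label{sec:polytopes}

Let $S$ be a set of $n$ alternatives. For a relation $R$ on $S$, we read $i\,R\,j$ as ``$j$ is strictly preferred to $i$''. The relation is a \textsl{weak order} if there is a mapping $u:S\to\R$ such that
\[
i\,R\,j\iff u(i)<u(j),
\]
and a \textsl{linear order} if $u$ can be taken injective. It is an \textsl{interval order} if there are real intervals $[\ell(i),h(i)]$ such that
\[
i\,R\,j\iff h(i)<\ell(j),
\]
and a \textsl{semiorder} if the intervals can be taken of equal length. All these relations are asymmetric and transitive, and they satisfy the condition of \citet{Fish}:
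\begin{equation}\label{eq:ferrers}
(i\,R\,j\ \text{ and }\ i'\,R\,j')\implies(i\,R\,j'\ \text{ or }\ i'\,R\,j).
\end{equation}

The characteristic vector $x$ of $R$ has one coordinate for each ordered pair of distinct alternatives, with $x_{(i,j)}=1$ if $i\,R\,j$ and $x_{(i,j)}=0$ otherwise. We write
\[
e(i,j):=1-x_{(i,j)}-x_{(j,i)}
\]
for the indicator of indifference between $i$ and $j$. The polytopes $\Plo$, $\Pwo$ and $\Pio$ are the convex hulls of the characteristic vectors of all linear, weak and interval orders on $S$, respectively.

An \textsl{extended formulation} of a polytope $P$ is a finite system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine mapping. Its \textsl{size} is its number of inequalities. The least possible size is the \textsl{extension complexity} $\xc(P)$. If $F$ is a face of $P$, then $\xc(F)\le\xc(P)$, since passing to $F$ only requires adding an equation.

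\begin{proposition}[{\citealp[Theorems 1--3]{DDFGR}}]\label{pro:flows}
The polytopes $\Plo$, $\Pwo$ and $\Pio$ have extended formulations, given by network flows, of sizes $n2^{n-1}$, $3^n-2^n$ and $2n3^{n-1}$, respectively.
\end{proposition}

\section{Quadratic Labelings of Order Polytopes}\label{sec:labelings}

\subsection{The concept of a nonnegative factorization}

We need only one property of extended formulations. It is due to \citet{Yan}, and we include its short proof.

\begin{proposition}\label{pro:yan}
Let $P$ be a nonempty polytope and $\kappa=\xc(P)$. There are nonnegative functions $w_0,\dots,w_\kappa$ on $P$ such that every affine function that is nonnegative on $P$ coincides on $P$ with a nonnegative linear combination of $w_0,\dots,w_\kappa$.
\end{proposition}

\begin{proof}
Take a formulation of size $\kappa$ and choose a preimage of each $x\in P$. For $1\le k\le\kappa$, let $w_k(x)$ be the slack of the $k$-th inequality at this preimage, and let $w_0=1$. An affine function that is nonnegative on $P$ lifts to one that is nonnegative on the solution set of the formulation. The affine form of Farkas' lemma gives the required combination.
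\end{proof}

\subsection{The concept of a quadratic labeling}

Let $\rho=(1+\sqrt{-3})/2$, so that $\rho^2=\rho-1$, and put
\[
\Lambda:=\{u+v\rho: u,v\in\mathbb Z\},\qquad \Sigma:=\{0,1,\rho\}.
\]
The ring $\Lambda$ is the triangular lattice in the complex plane, and $\Sigma$ is one of its elementary triangles. The difference of two distinct elements of $\Sigma$ is a sixth root of unity, hence is invertible in $\Lambda$. We call the elements of $\Sigma^m$ \textsl{words}. For $a\in\Lambda^m$, $y\in\Sigma^m$ and $X\subseteq\Sigma^m$, we write $a\cdot y=\sum_i a_iy_i$ and $a\cdot X=\{a\cdot y:y\in X\}$.

Call a complex-valued function on the vertices of a polytope \textsl{affine} if its real and imaginary parts are restrictions of affine functions. Let $Y\subseteq\Sigma^m$ be nonempty. A \textsl{quadratic labeling} of a polytope $P$ by $Y$ is a surjection $x\mapsto y(x)$ from the vertex set of $P$ to $Y$ such that all the functions
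\[
x\mapsto y_i(x)\qquad\text{and}\qquad x\mapsto \overline{y_i(x)}\,y_j(x)\qquad(1\le i,j\le m)
\]
are affine. Several vertices may carry the same word.

We will show that an extended formulation of such a polytope needs almost one inequality per word. The reason is that the values of a random linear form on any set of words have few gaps, in the following sense.

\begin{proposition}\label{pro:gaps}
There is an absolute constant $C$ with the following property. For each $m\ge2$ there is a nonempty finite set $Q\subset\Lambda$ such that, for $a$ uniform in $Q^m$ and every $X\subseteq\Sigma^m$,
\[
\E\,\bigl|\{y\in X:\ a\cdot y+1\notin a\cdot X\}\bigr|\ \le\ 2^{C\log^2m}.
\]
\end{proposition}

Note that the left-hand side counts words, and that exponentially many words may share one value. We prove Proposition~\ref{pro:gaps} in Section~\ref{sec:gaps}.

\begin{proposition}\label{pro:label}
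If a polytope $P$ has a quadratic labeling by $Y\subseteq\Sigma^m$, with $m\ge2$, then
\[
\xc(P)+1\ \ge\ |Y|\,2^{-C\log^2m}.
\]
\end{proposition}

\begin{proof}
Let $a\in\Lambda^m$ and $t\in\Lambda$. Expanding the square shows that $x\mapsto|a\cdot y(x)-t|^2$ is affine on the vertices of $P$. Its affine extension is nonnegative at all vertices, hence on $P$. For each $y\in Y$ choose a vertex $x^y$ labeled $y$. By Proposition~\ref{pro:yan}, there are numbers $c_k(a,t)\ge0$ with
\begin{equation}\label{eq:factor}
|a\cdot y-t|^2=\sum_{k=0}^{\kappa}c_k(a,t)\,w_k(x^y)\qquad\text{for all }y\in Y.
\end{equation}
The sets $X_k:=\{y\in Y:w_k(x^y)>0\}$ depend on neither $a$ nor $t$.

Given $a$ and $y\in Y$, take $t=a\cdot y+1$. The left-hand side of \eqref{eq:factor} equals $1$, so for some $k$ we have $c_k(a,t)>0$ and $y\in X_k$. Applying \eqref{eq:factor} to the words of $X_k$ shows that $t\notin a\cdot X_k$. Hence, for every $a$,
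\[
|Y|\le\sum_{k=0}^{\kappa}\bigl|\{y\in X_k:\ a\cdot y+1\notin a\cdot X_k\}\bigr|.
\]
Take expectations and apply Proposition~\ref{pro:gaps}.
\end{proof}

\subsection{The case of weak orders and interval orders}

Our task is now to find faces that are labeled by many words. In every construction we set aside some alternatives, called \textsl{anchors}, and fix the preferences among them.

When indifference is allowed, a bounded number of anchors can force the other alternatives into three ordered indifference classes. We represent the classes by the cube roots of unity, which form a triangle similar to $\Sigma$. Each pair of alternatives has two real coordinates, $x_{(i,j)}$ and $x_{(j,i)}$. Together with the comparisons to the anchors, they supply the real and imaginary parts of the product required by a quadratic labeling.

\subsection{The case of linear orders}

For linear orders, we give each ordinary alternative two possible positions among the anchors, so that it encodes one bit. If the positions of two alternatives interlace, their relative order reveals the product of their bits. However, making all pairs interlace would use too many anchors.

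We therefore arrange the ordinary alternatives in a rectangular array and let each row share its two positions. This gives all products between different rows. We then pass to a face on which the column sums are constant. There, each bit is an affine function of bits in other rows, and the missing products are recovered. Both the anchors and the conditions on the columns cost only $o(n)$ bits.

\section{Constructing the Labeled Faces}\label{sec:faces}

We use repeatedly that a face of a face of $P$ is a face of $P$. Since the statements are asymptotic, we assume that $n$ is large.

\subsection{The case of the linear order polytope}

\begin{lemma}\label{lem:lo}
Let $k\ge2$ and $q\ge1$ be integers with $kq+2k+1\le n$, and let $b=\lfloor k/2\rfloor$. Some face of $\Plo$ has a quadratic labeling by a subset of $\{0,1\}^{kq}$ of cardinality $\binom kb^{q}$.
\end{lemma}

\begin{proof}
Name $kq$ of the alternatives $(p,c)$, with row $p\in\{1,\dots,k\}$ and column $c\in\{1,\dots,q\}$. The others are anchors $z_0,z_1,\dots$, and there are at least $2k+1$ of them. Let $F_1$ be the face on which $x_{(z_{t-1},z_t)}=1$ for all consecutive anchors. At a vertex of $F_1$, for an alternative $i$ of the array and $1\le t\le2k$, the affine function
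\[
\theta(i,t):=x_{(z_{t-1},i)}-x_{(z_t,i)}
\]
equals $1$ if $i$ lies between $z_{t-1}$ and $z_t$, and $0$ otherwise. In the first case we say that $i$ occupies slot $t$.

For $i$ in row $p$, the inequality $\theta(i,p)+\theta(i,k+p)\le1$ is valid on $F_1$. Let $F_2$ be the face on which all these inequalities are tight, and put $y_i:=\theta(i,k+p)$. Thus $i$ occupies slot $p$ when $y_i=0$, and slot $k+p$ when $y_i=1$. Every $y\in\{0,1\}^{kq}$ occurs at some vertex of $F_2$: place the alternatives in their slots and order each slot arbitrarily.

Let $i$ be in row $p$ and $j$ in row $p'>p$. Since $p<p'<k+p<k+p'$, we have $j\,R\,i$ exactly when $y_i=1$ and $y_j=0$. On the vertices of $F_2$, therefore,
\begin{equation}\label{eq:cross}
y_iy_j=y_i-x_{(j,i)}.
\end{equation}
We also have $y_i^2=y_i$. Distinct members of a column lie in different rows, so the function
\[
\sum_{c=1}^{q}\Bigl(\sum_{p=1}^{k}y_{(p,c)}-b\Bigr)^2
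\]
is affine on the vertices of $F_2$. It is nonnegative, so its zeros are the vertices of a face $F_3$. The words occurring on $F_3$ are exactly the arrays with $b$ ones in each column. There are $\binom kb^q$ of them.

It remains to treat products within a row. On the vertices of $F_3$,
\[
y_{(p,c)}\,y_{(p,c')}=b\,y_{(p,c)}-\sum_{p'\ne p}y_{(p,c)}\,y_{(p',c')},
\]
and the right-hand side is affine by \eqref{eq:cross}.
\end{proof}

\begin{theorem}\label{thm:lo}
Every extended formulation of $\Plo$ has size at least $2^{\,n-O(\sqrt{n\log n})}$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:lo}, take $k=\lceil\sqrt{n\log n}\,\rceil$ and $q=\lfloor(n-2k-1)/k\rfloor$. Then $kq\ge n-3k$ and $q\log(k+1)\le(n/k)\log n\le k$. Since $\binom kb\ge2^k/(k+1)$, the face is labeled by at least $2^{n-4k}$ words. Proposition~\ref{pro:label} gives $\xc(\Plo)+1\ge2^{\,n-4k-C\log^2n}$.
\end{proof}

\subsection{The case of the weak order polytope}

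The next lemma serves for both weak orders and interval orders.

\begin{lemma}\label{lem:three}
Let $1,\dots,m$ be alternatives and let $F$ be a face of an order polytope. Suppose that each vertex $x$ of $F$ is assigned a vector of levels $g\in\{0,1,2\}^m$ such that:
\begin{enumerate}
\item[(i)] for each $i$ and $k$, the indicator of $g_i=k$ is affine on the vertices of $F$;
\item[(ii)] for distinct $i,j\le m$, we have $x_{(i,j)}=1$ if and only if $g_i<g_j$;
\item[(iii)] every vector of levels occurs.
\end{enumerate}
Then $F$ has a quadratic labeling by $\Sigma^m$.
\end{lemma}

\begin{proof}
Let $\omega=\rho^2$, a primitive cube root of unity, and put $\zeta_i=\omega^{g_i}$. By (i), both $g_i$ and $\zeta_i$ are affine. For $i\ne j$ we have
\[
\overline{\zeta_i}\,\zeta_j
=1-\frac32\bigl(x_{(i,j)}+x_{(j,i)}\bigr)
+\frac{\sqrt{-3}}2\Bigl(3\bigl(x_{(i,j)}-x_{(j,i)}\bigr)-2(g_j-g_i)\Bigr).
\]
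Indeed, by (ii), when $g_j-g_i$ equals $-2,-1,0,1,2$, both sides equal $\omega,\omega^2,1,\omega,\omega^2$, respectively. Since also $\overline{\zeta_i}\zeta_i=1$, all the products $\overline{\zeta_i}\zeta_j$ are affine.

Now set $y_i=(\zeta_i-1)/(\omega-1)$. The levels $0,1,2$ give $y_i=0,1,\rho$. The functions $y_i$ and $\overline{y_i}y_j$ are linear combinations of $1$, $\zeta_i$, $\overline{\zeta_i}$, $\zeta_j$ and $\overline{\zeta_i}\zeta_j$, so they are affine. By (iii), every word occurs.
\end{proof}

\begin{theorem}\label{thm:wo}
Every extended formulation of $\Pwo$ has size at least $3^{\,n-O(\log^2n)}$.
\end{theorem}

\begin{proof}
Let $m=n-3$ and $S=\{1,\dots,m\}\cup\{z_0,z_1,z_2\}$. On the face defined by $x_{(z_0,z_1)}=x_{(z_1,z_2)}=1$, the anchors have distinct utilities. Hence the inequalities
\[
e(i,z_0)+e(i,z_1)+e(i,z_2)\le1\qquad(1\le i\le m)
\]
are valid there. Let $F$ be the face on which they are all tight. Its vertices are the weak orders with $z_0\,R\,z_1\,R\,z_2$ in which each $i$ is tied with one anchor $z_{g_i}$. The indicator of $g_i=k$ is $e(i,z_k)$, and conditions (ii) and (iii) of Lemma~\ref{lem:three} are immediate. Proposition~\ref{pro:label} gives $\xc(\Pwo)+1\ge3^{n-3}\,2^{-C\log^2n}$.
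\end{proof}

\begin{remark}
All the weak orders in $F$ have three indifference classes. The bound therefore persists if the model permits only weak orders with at most $k$ classes, for any $k\ge3$.
\end{remark}

\subsection{The case of the interval order polytope}

Indifference need not be transitive in an interval order, so one anchor per class is no longer enough. We use two per class, and a further anchor between consecutive classes.

\begin{theorem}\label{thm:io}
Every extended formulation of $\Pio$ has size at least $3^{\,n-O(\log^2n)}$.
\end{theorem}

\begin{proof}
Let $m=n-8$, and let $S$ consist of $1,\dots,m$ and the anchors
\[
z_0,\ z_0',\ s_1,\ z_1,\ z_1',\ s_2,\ z_2,\ z_2'.
\]
Let $F_1$ be the face on which $x_{(v,w)}=1$ whenever $w$ follows $v$ in this list, and on which $e(i,s_1)=e(i,s_2)=0$ for all $i\le m$. This is a face because $x_{(v,w)}\le1$ and $e(i,s_k)\ge0$ are valid inequalities.

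At a vertex of $F_1$, each alternative $v$ other than $s_1,s_2$ satisfies exactly one of
\[
v\,R\,s_1,\qquad s_1\,R\,v\,R\,s_2,\qquad s_2\,R\,v.
\]
Give it level $g_v=0$, $1$ or $2$ accordingly. The three indicators are $x_{(v,s_1)}$, $1-x_{(v,s_1)}-x_{(s_2,v)}$ and $x_{(s_2,v)}$, so condition (i) of Lemma~\ref{lem:three} holds. The anchors $z_k$ and $z_k'$ have level $k$. By transitivity, $g_v<g_w$ implies $v\,R\,w$. Consequently, the inequalities
\[
\sum_{k=0}^{2}\bigl(e(i,z_k)+e(i,z_k')\bigr)\le2\qquad(1\le i\le m)
\]
are valid on $F_1$. Let $F$ be the face on which they are all tight. At a vertex of $F$, each $i\le m$ is indifferent to both anchors of its level.

Suppose that $i,j\le m$ have the same level $k$ and that $i\,R\,j$. Since $z_k\,R\,z_k'$, Equation~\eqref{eq:ferrers} gives $i\,R\,z_k'$ or $z_k\,R\,j$, a contradiction. This proves (ii).

For (iii), take any $g\in\{0,1,2\}^m$ and use closed intervals of length $2$. Let the left endpoint be $10k$ for $z_k$, $10k+3$ for $z_k'$, $10k-4$ for $s_k$, and $10g_i+1$ for $i\le m$. The resulting interval order is a vertex of $F$ with levels $g$. Lemma~\ref{lem:three} and Proposition~\ref{pro:label} give $\xc(\Pio)+1\ge3^{n-8}\,2^{-C\log^2n}$.
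\end{proof}

\begin{remark}
The intervals in the last step have equal lengths. Hence the same lower bound holds for the polytope of any family of interval orders that contains all semiorders.
\end{remark}

\section{Gaps in the Values of a Random Linear Form}\label{sec:gaps}

This section proves Proposition~\ref{pro:gaps}. We first generalize the statement, giving each word its own set of forbidden values. We can then delete the last letter of the words by merging their forbidden sets. Merging loses something only when two words with the same prefix are counted simultaneously. Where a forbidden set is sparse, this is unlikely. Where it is dense, interpolation and a second moment estimate bound the count by roughly the square root of a similar count at a larger scale. After $\lceil\log m\rceil$ changes of scale, the square roots reduce the trivial bound $3^m$ to a constant.

\subsection{Forbidden values}

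Fix $m\ge2$. Let $\lambda$ be the least power of two with $\lambda\ge48m^2$, and set
\[
B:=2\lambda^2,\qquad r:=\lceil\log m\rceil,\qquad W:=B^{r+1},\qquad M:=B^{r+2}.
\]
Let $G:=\Lambda/M\Lambda$, a group of order $M^2$. Elements of $\Lambda$ are reduced modulo $M$ whenever they are used as elements of $G$. Define two subsets of $\Lambda$ by
\[
Q:=\{u+v\rho:0\le u,v<W\},\qquad Q^+:=\{u+v\rho:-2B^r\le u,v<W+2B^r\}.
\]
For $z=u+v\rho$ we have $|z|^2=u^2+uv+v^2$, and so $|u|,|v|\le2|z|$. It follows that at most $25B^2$ elements $z\in\Lambda$ satisfy $|z|\le B$, and that
\begin{equation}\label{eq:shift}
Q+z\subseteq Q^+\qquad\text{for all }z\in\Lambda\text{ with }|z|\le B^r.
\end{equation}
Moreover,
\begin{equation}\label{eq:ratio}
\bigl(|Q^+|/|Q|\bigr)^m=(1+4/B)^{2m}\le2.
\end{equation}

Let $0\le j\le m$. A \textsl{form} of length $j$ is a tuple $\alpha=(a_0,a_1,\dots,a_j)\in G\times\Lambda^j$. Its value at $y\in\Sigma^j$ is
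\[
\alpha(y):=a_0+a_1y_1+\dots+a_jy_j\in G.
\]
A \textsl{random form} is uniformly distributed in $G\times Q^j$. A \textsl{system} of length $j$ is a family $(V_y)_{y\in\Sigma^j}$ of subsets of $G$. Given a system and $d\in\Lambda$, let
\[
N_d(\alpha):=\bigl|\{y\in\Sigma^j:\alpha(y)+d\in V_y\}\bigr|.
\]
We call $\alpha$ \textsl{clear} if $N_0(\alpha)=0$, that is, if no word takes one of its forbidden values. Write $\E[Z;\text{clear}]$ for the expectation of $Z$ multiplied by the indicator that the random form is clear. We shall bound
\[
f_j(d):=\max\ \E[N_d;\text{clear}],
\]
where the maximum is over all systems of length $j$. Trivially, $f_j(d)\le3^j$.

A \textsl{step} is an element $d\in\Lambda$ with $0<|d|\le B^{r-1}$. Finally, $U$ denotes a sum of $m$ independent random variables, each uniform in $\{0,1,\dots,6\lambda-1\}$.

\subsection{Test functions}

For a forbidden set $V$, the next lemma provides a function that is nonnegative outside $V$ and has almost zero local averages. Apart from a sparse set $J$ of exceptions, it equals $1$ at the permitted values that lie one step before a forbidden value.

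\begin{lemma}\label{lem:test}
For every step $d$ and every $V\subseteq G$, there are $\phi:G\to[-\lambda,\lambda]$ and $J\subseteq G$ with the following properties.
\begin{enumerate}
\item[(a)] If $s\notin V$, then $\phi(s)\ge0$. If $s\notin V\cup J$ and $s+d\in V$, then $\phi(s)=1$.
\item[(b)] If $\phi(s)\ne0$, then $s+kd\in V$ for some integer $k$ with $|k|<\lambda$.
\item[(c)] For every $s\in G$, we have $|\E\,\phi(s+Ud)|\le\lambda\,3^{-m}$.
\item[(d)] For every $s\in G$ and every sixth root of unity $\varepsilon$, a uniform $a\in Q$ satisfies $s+\varepsilon a\in J$ with probability at most $1/(6m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The order of $d$ in $G$ is a power of two. It is at least $M/|d|\ge\lambda$, because nonzero elements of $M\Lambda$ have modulus at least $M$. It is therefore a multiple of $\lambda$. Cut each coset of the subgroup generated by $d$ into consecutive \textsl{windows} $\{s_0+kd:0\le k<\lambda\}$. We define $\phi$ and $J$ in each window separately. Identify the window with $I=\{0,\dots,\lambda-1\}$, and let $T\subseteq I$ correspond to its points in $V$.

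If $|T|<m$, put $H:=\varnothing$ and $\phi:=0$ on $I$. Otherwise, let $p_1,\dots,p_m$ be an orthonormal basis of the real polynomials of degree less than $m$, for the inner product $\sum_{t\in T}p(t)q(t)$. The classical reproducing kernel $K(h,t):=\sum_ip_i(h)p_i(t)$ \citep[see][]{Sze} satisfies, by orthonormality,
\begin{equation}\label{eq:kernel}
p(h)=\sum_{t\in T}K(h,t)\,p(t),\qquad \sum_{t\in T}K(h,t)^2=K(h,h)
\end{equation}
for all real $h$ and all $p$ of degree less than $m$. For $t\in T$, the second identity gives $K(t,t)^2\le K(t,t)$, so $K(t,t)\le1$. Put
\[
H:=\{h\in I\setminus T:K(h,h)\le1\},\qquad
\phi(k):=\begin{cases}
1&\text{if }k\in H,\\
-\sum_{h\in H}K(h,k)&\text{if }k\in T,\\
0&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:kernel}, $|K(h,t)|\le1$ for $h\in H$ and $t\in T$, and thus $|\phi|\le\lambda$.

In both cases, let the part of $J$ in the window be
\[
\{\lambda-1\}\ \cup\ \{k\in I\setminus(T\cup H):k+1\in T\}.
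\]
Properties (a) and (b) follow from the definitions.

\smallskip
\emph{Proof of (c).} By \eqref{eq:kernel}, in each window $\sum_{k\in I}\phi(k)p(k)=0$ for all $p$ of degree less than $m$. Hence the polynomial $\sum_k\phi(k)Z^k$ and its first $m-1$ derivatives vanish at $Z=1$, and we may write
\[
\sum_{k\in I}\phi(k)Z^k=(1-Z)^m\sum_{k\in I}\psi(k)Z^k.
\]
Each division by $1-Z$ replaces the coefficients by their partial sums, so $|\psi|\le\lambda^{m+1}$. The windows are disjoint. Adding these identities over all windows thus gives $\psi:G\to\R$ with $|\psi|\le\lambda^{m+1}$ and $\phi=\Delta^m\psi$, where $\Delta g(s):=g(s)-g(s-d)$.

Let $Ag(s)$ be the average of $g(s+kd)$ over $0\le k<6\lambda$. The operators $A$ and $\Delta$ commute, and telescoping gives $\|A\Delta g\|_\infty\le\|g\|_\infty/(3\lambda)$. Therefore
\[
|\E\,\phi(s+Ud)|=|(A\Delta)^m\psi(s)|\le(3\lambda)^{-m}\lambda^{m+1}=\lambda\,3^{-m}.
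\]

\emph{Proof of (d).} Each window contains at most $2m$ points of $J$. This is clear if $|T|<m$. Otherwise, each such point $k\ne\lambda-1$ satisfies $K(k,k)>1\ge K(k+1,k+1)$. If there is one, the polynomial $K(h,h)-1$ is nonzero. It has degree at most $2m-2$ and a root in each of the disjoint intervals $(k,k+1]$, which proves the claim.

Any $\lambda$ consecutive terms of a progression of difference $d$ are distinct and meet at most two windows, so at most $4m$ of them lie in $J$. For $0\le k<\lambda$, the translation $a\mapsto a-kd/\varepsilon$ maps $Q$ into $Q^+$, by \eqref{eq:shift}. Hence
\[
\lambda\,\bigl|\{a\in Q:s+\varepsilon a\in J\}\bigr|
\le\sum_{k=0}^{\lambda-1}\bigl|\{a\in Q^+:s+\varepsilon a+kd\in J\}\bigr|
\le4m|Q^+|\le8m|Q|.
\]
Since $8m/\lambda\le1/(6m)$, property (d) follows.
\end{proof}

\subsection{A second moment estimate}

Fix a step $d$ and a system $(V_y)$ of length $j$, with $1\le j\le m$. Apply Lemma~\ref{lem:test} to each $V_y$ to obtain $\phi_y$ and $J_y$, and put
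\[
\Psi(\alpha):=\sum_{y\in\Sigma^j}\phi_y(\alpha(y)),\qquad
\widetilde N(\alpha):=\sum_{z\in\Lambda,\ |z|\le B}N_{zd}(\alpha).
\]

\begin{lemma}\label{lem:moment}
For a random form, $\E\bigl[\Psi^2/(1+\widetilde N)\bigr]\le4\lambda^2$.
\end{lemma}

\begin{proof}
We perturb the form so that distinct terms of $\Psi$ become almost orthogonal. Take independent copies $U_{i\sigma\tau}$ of $U$, one for each $1\le i\le j$ and each of the six ordered pairs of distinct letters $\sigma,\tau\in\Sigma$. Since $\tau-\sigma$ is invertible in $\Lambda$, the expression
\[
\beta(y):=d\,\sum_{i=1}^{j}\ \sum_{\sigma\ne\tau}U_{i\sigma\tau}\,\frac{y_i-\sigma}{\tau-\sigma}
\]
defines a form $\beta$. Its coefficient of $y_i$ has modulus at most $36\lambda m|d|\le B^r$. Each of its values is $zd$ for some $z\in\Lambda$ with $|z|\le36\lambda m^2\le\frac34\lambda^2$.

Fix any form $\gamma$ of length $j$, and consider the random variables $\xi_y:=\phi_y(\gamma(y)+\beta(y))$. Let $L$ be the set of words $y$ for which $\xi_y$ is not identically zero. If $y\in L$, then Lemma~\ref{lem:test}(b) gives an outcome $\beta'$ of the perturbation and an integer $|k|<\lambda$ with $\gamma(y)+\beta'(y)+kd\in V_y$. For every outcome $\beta$ there is thus $z\in\Lambda$ such that
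\[
\gamma(y)+\beta(y)+zd\in V_y,\qquad |z|\le\tfrac32\lambda^2+\lambda\le B.
\]
Consequently, $\widetilde N(\gamma+\beta)\ge|L|$ for every outcome $\beta$.

For distinct words $y,y'$, choose $i$ with $\tau:=y_i$ different from $\sigma:=y_i'$. Condition on all the copies of $U$ other than $U_{i\sigma\tau}$. Then $\xi_{y'}$ is constant, while $\xi_y=\phi_y(s+U_{i\sigma\tau}d)$ for a fixed $s$. Lemma~\ref{lem:test}(c) yields $|\E_\beta\,\xi_y\xi_{y'}|\le\lambda^23^{-m}$. Since $|L|\le3^m$,
\[
\E_\beta\,\Psi(\gamma+\beta)^2\le\lambda^2|L|+\lambda^23^{-m}|L|^2\le2\lambda^2|L|.
\]
The nonnegative function $\Theta:=\Psi^2/(1+\widetilde N)$ therefore satisfies $\E_\beta\,\Theta(\gamma+\beta)\le2\lambda^2$ for every $\gamma$.

It remains to remove the perturbation. By \eqref{eq:shift}, for each outcome $\beta$,
\[
\sum_{\alpha\in G\times Q^j}\Theta(\alpha)\le\sum_{\gamma\in G\times(Q^+)^j}\Theta(\gamma+\beta).
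\]
Average over $\beta$, divide by $|G|\,|Q|^j$, and use \eqref{eq:ratio}.
\end{proof}

\subsection{Deleting letters and changing the scale}

For $D\ge1$, let $f^*(D)$ be the maximum of $1$ and all the numbers $f_j(d)$ with $0\le j\le m$ and $|d|\le D$.

\begin{lemma}\label{lem:scale}
If $1\le D\le B^{r-1}$, then $f^*(D)\le\lambda^4\sqrt{f^*(BD)}$.
\end{lemma}

\begin{proof}
Since $f_j(0)=0$, we need only consider a step $d$ with $|d|\le D$. We claim that, for $1\le j\le m$,
\begin{equation}\label{eq:rec}
f_j(d)\le\Bigl(1+\frac1m\Bigr)f_{j-1}(d)+24\lambda^3\sqrt{f^*(BD)}.
\end{equation}

Fix a system of length $j$, with $\phi_y$, $J_y$, $\Psi$ and $\widetilde N$ as above. Write each word as $v\sigma$, with prefix $v\in\Sigma^{j-1}$ and last letter $\sigma$. For a form $\alpha$, call $y$ a \textsl{hit} if $\alpha(y)+d\in V_y$, and call it \textsl{exceptional} if $\alpha(y)\in J_y$. Let $N'$ be the number of prefixes of hits. For $\sigma\ne\tau$, let $T_{\sigma\tau}$ be the number of prefixes $v$ such that $v\sigma$ is a hit and $v\tau$ is exceptional.

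If $\alpha$ is clear, Lemma~\ref{lem:test}(a) shows that at most $\Psi(\alpha)$ hits are not exceptional. A prefix with $k\ge1$ exceptional hits contributes $1$ to $N'$ and at least $k(k-1)\ge k-1$ to $\sum T_{\sigma\tau}$. Every clear form thus satisfies
\begin{equation}\label{eq:split}
N_d\le N'+\sum_{\sigma\ne\tau}T_{\sigma\tau}+\Psi.
\end{equation}
We estimate the three terms for a random form $\alpha=(a_0,\dots,a_j)$.

First, condition on $a_j$ and define a system of length $j-1$ by
\[
V'_v:=\bigcup_{\sigma\in\Sigma}\bigl(V_{v\sigma}-a_j\sigma\bigr).
\]
The random form $(a_0,\dots,a_{j-1})$ is clear for this system exactly when $\alpha$ is clear for the original one. Its hits are the prefixes counted by $N'$. Hence
\[
\E[N';\text{clear}]\le f_{j-1}(d).
\]

Second, fix $\sigma\ne\tau$ and let $\alpha_\sigma:=(a_0+a_j\sigma,a_1,\dots,a_{j-1})$. Because $a_0$ is uniform in $G$, this is a random form of length $j-1$, independent of $a_j$. If $\alpha$ is clear, then $\alpha_\sigma$ is clear for the system $(V_{v\sigma})_v$. We may bound $\E[T_{\sigma\tau};\text{clear}]$ by retaining only this weaker condition. Both this condition and the set of hits $v\sigma$ are determined by $\alpha_\sigma$. Given $\alpha_\sigma$, the value
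\[
\alpha(v\tau)=\alpha_\sigma(v)+(\tau-\sigma)a_j
\]
lies in $J_{v\tau}$ with probability at most $1/(6m)$, by Lemma~\ref{lem:test}(d). For each of the six pairs, therefore,
\[
\E[T_{\sigma\tau};\text{clear}]\le\frac{f_{j-1}(d)}{6m}.
\]

Third, $\E[1+\widetilde N;\text{clear}]\le1+25B^2f^*(BD)\le36B^2f^*(BD)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:moment} give
\[
\E[\Psi;\text{clear}]
\le\Bigl(\E\frac{\Psi^2}{1+\widetilde N}\Bigr)^{1/2}\Bigl(\E[1+\widetilde N;\text{clear}]\Bigr)^{1/2}
\le24\lambda^3\sqrt{f^*(BD)}.
\]
Together with \eqref{eq:split}, these estimates prove \eqref{eq:rec}.

Now iterate \eqref{eq:rec}, starting from $f_0(d)\le1$. Since $(1+1/m)^m<3$ and $\lambda\ge96m$,
\[
f_j(d)\le3\Bigl(1+24m\lambda^3\sqrt{f^*(BD)}\Bigr)\le75m\lambda^3\sqrt{f^*(BD)}\le\lambda^4\sqrt{f^*(BD)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:gaps}]
Apply Lemma~\ref{lem:scale} with $D=1,B,\dots,B^{r-1}$. As $f^*(B^r)\le3^m$ and $2^r\ge m$, we obtain
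\[
f_m(1)\le f^*(1)\le\lambda^{8}\,f^*(B^r)^{1/2^r}\le3\lambda^8.
\]

Given $X\subseteq\Sigma^m$, take $V_y=\{0\}$ for $y\in X$ and $V_y=\varnothing$ otherwise. Suppose that $a\in Q^m$ and $y\in X$ satisfy $a\cdot y+1\notin a\cdot X$. Complete $a$ to a form $\alpha$ by taking $a_0=-1-a\cdot y$ in $G$. Then $\alpha(y)+1\in V_y$. For each $y'\in X$, the value $\alpha(y')$ is the class of $a\cdot y'-a\cdot y-1$. This is a nonzero element of $\Lambda$ of modulus at most $2mW+1<M$, so its class in $G$ is nonzero. Thus $\alpha$ is clear, and $y$ is counted by $N_1(\alpha)$.

Each value of $a_0$ has probability $M^{-2}$. It follows that
\[
\E\,\bigl|\{y\in X:a\cdot y+1\notin a\cdot X\}\bigr|\le M^2f_m(1)\le3\lambda^8M^2.
\]
Finally, $\lambda<96m^2$ and $M=(2\lambda^2)^{\lceil\log m\rceil+2}$, so the right-hand side is at most $2^{C\log^2m}$ for an absolute constant $C$.
\end{proof}

\section{Optimality}

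Combining Theorems~\ref{thm:lo}--\ref{thm:io} with Proposition~\ref{pro:flows} determines the three growth rates.

\begin{theorem}\label{thm:rates}
The extension complexities of the order polytopes satisfy
\[
\lim_{n\to\infty}\xc(\Plo)^{1/n}=2,\qquad
\lim_{n\to\infty}\xc(\Pwo)^{1/n}=\lim_{n\to\infty}\xc(\Pio)^{1/n}=3.
\]
The flow formulations of Proposition~\ref{pro:flows} have minimum size up to a factor $2^{O(\sqrt{n\log n})}$ for linear orders, and up to a factor $n^{O(\log n)}$ for weak orders and interval orders.
\end{theorem}

The optimality result of \citet{DDFGR} determines the logarithms of these extension complexities up to a constant factor. Theorem~\ref{thm:rates} determines them up to a factor $1+o(1)$, which is enough to separate the models:
\[
\frac{\xc(\Pwo)}{\xc(\Plo)}=(3/2)^{n+o(n)},\qquad
n^{-O(\log n)}\le\frac{\xc(\Pio)}{\xc(\Pwo)}\le n^{O(\log n)}.
\]
In particular, if $\Pwo$ or $\Pio$ is an affine image of a face of the linear order polytope on $n'$ alternatives, then $n'\ge(\log3-o(1))\,n$.

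\section{Conclusions and Discussion}

For linear, weak and interval orders, no choice of additional variables reduces the number of inequalities in the flow formulation by an exponential factor. Allowing ties raises the growth rate from $2$ to $3$, and three indifference classes already account for the whole increase. Allowing indifference to be intransitive, as interval orders do, does not raise the rate further.

These statements are asymptotic. Our constants give no information for the small sets of alternatives used in current experiments. The bounds also concern a single exact description of the whole model, so they do not exclude methods that generate variables or constraints for one data set at a time.

The lower-order terms remain undetermined. The loss $n^{O(\log n)}$ comes from the successive scales in Section~\ref{sec:gaps}, and the larger loss for linear orders comes from the anchors and column sums in Lemma~\ref{lem:lo}. We have not decided whether the three flow formulations have minimum size up to a polynomial factor.

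\end{document}
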